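# Uncapacitated Lot Sizing with Backlogging: The Complexity of Separation

Claude

*Autonomous unpublished manuscript*

**Abstract** The convex hull of uncapacitated lot sizing with backlogging is known explicitly, but combinatorial separation algorithms have been found only for subclasses of its inequalities. We explain why. Even with unit demands, every cone $\{\zeta\ge0:A\zeta=0\}$ with $A$ integral is isomorphic to a normal cone of the hull, for a horizon linear in the encoding length of $A$. Moreover, the feasibility of a general linear program reduces in nearly linear time to membership in the hull. We also prove, without complexity assumptions, that any fixed monotone composition of totally unimodular linear programs that decides membership over $n$ periods has size $2^{\Omega(n^{1/10})}$. This model includes shortest path, minimum cut and minimum cost flow formulations and $(\min,+)$ dynamic programs. On the positive side, we consider the inequalities whose flow variables have integer coefficients at most $K$. For fixed $K$ they can be separated by a polynomial-size shortest path computation. For nonnegative costs, their worst-case integrality ratio over all horizons is $1+\Theta(1/\log(K+1))$.

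**Keywords** Lot sizing · backlogging · separation · universality · total unimodularity · integrality gap

## 1 Introduction

In the *uncapacitated lot-sizing problem with backlogging* (ULSB), one item is produced over $n$ periods. Every period with production incurs a setup cost, and demand may be served from earlier or from later production. An optimal plan can be found in $O(n\log n)$ time [5]. To use the model within a branch-and-cut algorithm for a larger problem, however, one must separate over its convex hull.

Without backlogging, separation is a short computation with sums and minima [1]. With backlogging, Pochet and Wolsey [15] give compact extended formulations and a first class of valid inequalities. In [16] they give a second class, which is separated by finding a negative cycle. Küçükyavuz and Pochet [12] obtain the complete description. They separate the first class by a longest path computation. For the full family they use a linear program with $\Theta(n^2)$ variables, which they find slow, and they note that a combinatorial algorithm would be preferable. They also exhibit a facet with Fibonacci coefficients, although only small coefficients arise in their experiments. This leaves two questions. Does the whole hull admit a separation algorithm like those for the subclasses? How much is lost by using small coefficients only?

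Let $d_t>0$ be the demand in period $t$. Write $[i,j]=\{i,\dots,j\}$, $d_{ij}=d_i+\dots+d_j$ and $a^+=\max\{a,0\}$. With setup, production, inventory and backlog variables $p=(x,y,s,r)$, ULSB is

$$Z=\min\ fx+cy+hs+gr$$
$$s_{t-1}+y_t-r_{t-1}=d_t+s_t-r_t,\qquad t\in[1,n],\tag{1}$$
$$y_t\le d_{1n}x_t,\qquad t\in[1,n],\tag{2}$$
$$x\in\{0,1\}^n,\quad y\in\mathbb R^n_+,\quad s,r\in\mathbb R_+^{n-1},\tag{3}$$

where $s_0=r_0=s_n=r_n=0$. Let $\mathcal S$ be the convex hull of the solutions, $\mathcal P$ the linear relaxation, and $\mathcal A$ the affine space (1). Then $\mathcal S$ is full-dimensional in $\mathcal A$ for $n\ge2$ [12]. We write $\mathcal S^n$ for $\mathcal S$ when all $n$ demands equal one.

For $\kappa=(\alpha,\beta,\gamma)\in\mathbb R^n_+\times\mathbb R^{n-1}_+\times\mathbb R_+^{n-1}$, put $\rho_{jt}=\beta_j+\dots+\beta_{t-1}$ if $j\le t$, and $\rho_{jt}=\gamma_t+\dots+\gamma_{j-1}$ if $t<j$.

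**Proposition 1** (Küçükyavuz and Pochet [12, Theorem 2]) *A point $p\in\mathcal P$ lies in $\mathcal S$ if and only if, for every $\kappa\ge0$,*

$$F_\kappa(p):=\sum_{j,t}d_t(\alpha_j-\rho_{jt})^+x_j+\beta s+\gamma r-\alpha y\ \ge\ 0.\tag{4}$$

We say that (4) has *level $K$* if all entries of $\kappa$ are integers in $[0,K]$. The inequalities of [15] are those of level 1. Our results are as follows.

(a) Every cone $\{\zeta\ge0:A\zeta=0\}$ with $A$ integral is isomorphic to a normal cone of $\mathcal S^n$, with $n$ linear in the encoding length of $A$ (Theorem 1).

(b) Linear programming feasibility reduces in nearly linear time to membership in $\mathcal S^n$. Membership is P-complete even for points written in unary (Theorem 2).

(c) Consider a fixed sequence of totally unimodular minimization problems whose costs are affine functions of $p$ or earlier optimal values. If the sign of the last value decides membership in $\mathcal S^n$, then the total size is $2^{\Omega(n^{1/10})}$ (Theorem 3). The exact separation algorithms for the subclasses above are of this form.

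(d) For nonnegative costs, the worst-case integrality ratio of the level-$K$ inequalities is $1+\Theta(1/\log(K+1))$ (Theorem 4).

Results like (a) and (b) are known for two-commodity flows [3, 9], three-way transportation polytopes [2] and the local marginal polytope [17]. We take from [9, 17] the reduction of a linear system to additions, and from [17] its scaling into the unit cube. Our device for ordering the variables resembles the normal form of Shor [20]. In our case the universal object is the family of valid inequalities of a problem whose optimization is nearly linear.

Extension complexity cannot give (c), since $\mathcal S$ has compact formulations. The closest published bounds concern $(\min,+)$ circuits [10], such circuits with positive scalars [8], and uncapacitated flow formulations [6]. Each of these models needs exponential size for the assignment problem, which is a single step in ours. Circuits with linear programming gates are studied in [13]. Our proof uses an exchange argument in the tradition of [10]. It also uses a form of neighborliness, which gives depth bounds for convex networks in [21], and induction along Seymour's decomposition, which is used to count circuits in [7].

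*Outline.* Section 2 proves (a), and Section 3 derives (b). Section 4 proves the lower bound (c). Section 5 treats the inequalities of bounded level, and Section 6 concludes. Costs play no role before Section 5.

## 2 Universality of the Facets of ULSB

We begin with the mechanism behind the construction. Suppose that $0\le w_{jt}\le d_tx_j$ and $\sum_tw_{jt}=y_j$. Let $\bar s_t=\sum_{j\le t<k}w_{jk}$ and $\bar r_t=\sum_{k\le t<j}w_{jk}$. Since $\beta\bar s+\gamma\bar r=\sum_{j,t}w_{jt}\rho_{jt}$, we have

$$F_\kappa(p)=\beta(s-\bar s)+\gamma(r-\bar r)+\sum_{j,t}\Big[(d_tx_j-w_{jt})(\alpha_j-\rho_{jt})^++w_{jt}(\rho_{jt}-\alpha_j)^+\Big].\tag{5}$$

If $s\ge\bar s$ and $r\ge\bar r$, then all terms are nonnegative. A tight inequality then has $\alpha_j=\rho_{jt}$ whenever $0<w_{jt}<d_tx_j$. One such period $t$ on each side of $j$ forces a sum of backlog coefficients to equal a sum of inventory coefficients.

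A *pattern* consists of a partition $[1,m]=L\cup R$ and a list of triples $e=(e_1,e_2,e_3)$ with $0\le e_1<e_2<e_3\le m$. For $u\in\mathbb R^m$ define

$$\Delta_e(u)=\sum_{i\in L\cap[e_1+1,e_2]}u_i-\sum_{i\in R\cap[e_2+1,e_3]}u_i .$$

We require that every $u_i$ occur in some $\Delta_e$. The *cone of the pattern* is $C=\{u\ge0:\Delta_e(u)=0\text{ for all }e\}$.

*Example 1* Let $m=4\ell$ and $R=\{4,8,\dots,4\ell\}$. The triples form $\ell$ groups. Group $i$ contains $(k-1,k,4i)$ for $k\in[4i-3,4i-1]$ and, if $i<\ell$, also $(4i-4,4i-1,4i+4)$. Its equations are

$$u_{4i-3}=u_{4i-2}=u_{4i-1}=u_{4i},\qquad u_{4i-3}+u_{4i-2}+u_{4i-1}=u_{4i}+u_{4i+4}.$$

Thus $C$ is the ray spanned by $u^*_k=2^{\lceil k/4\rceil}$. □

Given a pattern, divide the horizon into consecutive blocks $B_0,\dots,B_m$. The first and last periods of each block are its two *fillers*. Between them, $B_i$ has one *probe* period $j(e)$ for each triple with $e_2=i$. Let $t_i$ be the last period of $B_{i-1}$. The $i$th *marked* variable is $s_{t_i}$ if $i\in R$, and $r_{t_i}$ if $i\in L$. All other inventory and backlog variables are *unmarked*.

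Fix positive demands. Choose $\varepsilon>0$ so that each index lies in at most $1/(2\varepsilon)$ of the intervals $[e_1,e_3]$. We construct a point $p^0$ in three steps, with $y_j=\sum_tw_{jt}$ and with unspecified $w_{jt}$ equal to zero.

1. For a probe $j=j(e)$, set $x_j=\varepsilon$. Set $w_{jt}=\varepsilon d_t/2$ for $t\in B_{e_1}\cup B_{e_3}$, and $w_{jt}=\varepsilon d_t$ for $t$ in the blocks strictly between these two.
2. For a filler $j\in B_i$, set $x_j=3/4$ and $w_{jt}=\theta_id_t$ for $t\in B_i$. Here $\theta_i$, which lies between $1/4$ and $1/2$, is chosen so that $\sum_jw_{jt}=d_t$. Then $(x,y,\bar s,\bar r)$ satisfies (1).
3. Add $\sigma_t=\min\{d_t,d_{t+1}\}/10$ to each unmarked variable of period $t$. When $t=t_i$, only one of $s_t,r_t$ is raised. Restore (1) by changing $w_{tt}$ and $w_{t+1,t+1}$, and hence $y_t$ and $y_{t+1}$, by $\pm\sigma_t$.

Every filler now satisfies

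$$w_{jj}\ge0.15\,d_j,\qquad d_jx_j-w_{jj}\ge0.15\,d_j.\tag{6}$$

For a given $\kappa$, let $u_i$ be the coefficient of the $i$th marked variable, and let $\omega_t$ be the sum of the coefficients of the unmarked variables of period $t$. For $j=j(e)$, $t\in B_{e_1}$ and $t'\in B_{e_3}$, the triangle inequality gives

$$|\Delta_e(u)|\le|\alpha_j-\rho_{jt}|+|\alpha_j-\rho_{jt'}|+\omega_t+\dots+\omega_{t'-1}.\tag{7}$$

Let $\xi^i$ be the direction that raises the $i$th marked variable by one and preserves (1) by moving one unit of production between the fillers $t_i$ and $t_i+1$. Then

$$F_\kappa(\xi^i)=u_i\pm(\alpha_{t_i}-\alpha_{t_i+1}).\tag{8}$$

Finally, let $\mathcal V$ be the cone of affine functions on $\mathcal A$ that are nonnegative on $\mathcal S$. Those that vanish at $p^0$ form the normal cone $\mathcal V(p^0)$. Its extreme rays correspond to the facets through $p^0$.

**Proposition 2** *The point $p^0$ lies in $\mathcal S$ and satisfies all inequalities of $\mathcal P$ strictly. For every $\kappa\ge0$,*

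$$F_\kappa(p^0)\ge\frac1{10}\sum_{j\text{ filler}}d_j\alpha_j+\sum_t\sigma_t\omega_t+\frac\varepsilon2\sum_e\sum_{t\in B_{e_1}\cup B_{e_3}}d_t\,|\alpha_{j(e)}-\rho_{j(e)t}|.\tag{9}$$

*There is a linear bijection $u\mapsto F^u$ from $C$ onto $\mathcal V(p^0)$. Here $F^u$ has the form (4), its marked coefficients are $u$, its unmarked coefficients are zero, and $F^u(\xi^i)=u_i$.*

*Proof* Each marked variable carries flow from some probe, so it is positive. The other inequalities of $\mathcal P$ are strict by construction. Identity (5) and the bounds (6) give (9), so $p^0\in\mathcal S$ by Proposition 1.

Suppose that $F_\kappa(p^0)=0$. By (9), $\omega=0$, $\alpha$ vanishes on the fillers, and $\alpha_{j(e)}$ equals each of the two sums in $\Delta_e(u)$. Hence $u\in C$, and $u$ determines $\kappa$.

Conversely, for $u\in C$ define $\kappa$ by these conditions and put $F^u=F_\kappa$. Then $\rho$ vanishes within blocks. For a probe $j=j(e)$, the difference $\alpha_j-\rho_{jt}$ is zero on $B_{e_1}\cup B_{e_3}$, nonnegative between these blocks and nonpositive outside them. So every term of (5) vanishes. This sign pattern does not depend on $u$, and therefore $F^u$ is linear in $u$. By (8), $F^u(\xi^i)=u_i$, so the map is injective.

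The map $\kappa\mapsto F_\kappa$ is linear on each of finitely many polyhedral cones that cover the orthant. Hence finitely many inequalities (4) define $\mathcal S$ within $\mathcal P$. By Farkas' lemma, those that are tight at $p^0$ generate $\mathcal V(p^0)$. This proves surjectivity. □

The *size* of an integer matrix is its number of rows and columns plus the total number of binary digits of its nonzero entries.

**Theorem 1** *There is a constant $c_0$ with the following property. For every integer matrix $A$ of size $N$ and every $n\ge c_0N$, there is a point $p^0\in\mathcal S^n$ in the relative interior of $\mathcal P$ such that $\mathcal V(p^0)$ is linearly isomorphic to $\{\zeta\ge0:A\zeta=0\}$. The inequality (4) that corresponds to $\zeta$ has the entries of $\zeta$ as the coefficients of a fixed set of inventory variables.*

*Proof* We first replace $A\zeta=0$ by *additions* $\zeta_i+\zeta_k=\zeta_l$, in which indices may coincide. A new variable with $\zeta_0+\zeta_0=\zeta_0$ equals zero, so the equality of two variables can be written as an addition. For each row, compute the sum of its positive terms and the negated sum of its negative terms by doubling and adding, and equate the two. Then add up all variables introduced so far, and call the result the *top* variable.

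Every new variable is a nonnegative linear combination of the original ones, and none exceeds the top variable. Let $M=O(N)$ bound the numbers of variables and of additions, both indexed from zero.

Take $L=[1,10M]$ and $R=[10M+1,20M]$. Let $P_a$ be the sum of the last $a$ coordinates of $u$ in $L$, and $Q_a$ the sum of the first $a$ coordinates in $R$. For $a\ge1$ and $0\le b<b'$, the triple $(10M-a,\,10M+b,\,10M+b')$ imposes $P_a=Q_{b'}-Q_b$. We impose

$$P_a=Q_a\quad(a\in[1,10M]),\qquad P_2=Q_{2i+2}-Q_{2i}\quad(i\in[1,5M-1]).\tag{10}$$

Put $T=Q_2$, and let $\eta_i=Q_{2i+1}-Q_{2i}$ be the content of *slot* $i\in[0,5M-1]$. Each $\eta_i$ is a single coordinate of $u$ in $R$. Under (10) we have $Q_{2i}=iT$ and $Q_{2i+1}=iT+\eta_i$. Thus the nonnegative solutions of (10) correspond linearly and bijectively to the vectors $(T,\eta)$ with $0\le\eta_i\le T$. Three further kinds of triples now have the following effects:

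$$\begin{aligned}P_2&=Q_{2i+1}-Q_{2i}&&\iff\ \eta_i=T,\\ P_{2(k-i)}&=Q_{2k+1}-Q_{2i+1}&&\iff\ \eta_i=\eta_k&&(i<k),\\ P_{2k+1}&=Q_{2(i+k)+1}-Q_{2i+1}&&\iff\ \eta_i+\eta_k=\eta_{i+k}&&(k\ge1).\end{aligned}\tag{11}$$

Store $\zeta_i$ in slot $i$. If addition number $a$ is $\zeta_i+\zeta_k=\zeta_l$, equate slots $i,k,l$ with slots $M+a$, $2M+a$, $3M+2a$, respectively, and impose $\eta_{M+a}+\eta_{2M+a}=\eta_{3M+2a}$. Different additions use different auxiliary slots. Finally, impose $\eta_i=T$ for the top variable and for every unused slot.

The bounds $\eta_i\le T$ are then redundant. Hence reading the slots of the original variables is a linear bijection from $C$ onto $\{\zeta\ge0:A\zeta=0\}$. The horizon has $O(N)$ periods, and repeating a triple adds one period without changing $C$. Proposition 2, with unit demands and $\varepsilon=1/(2n)$, completes the proof. □

*Remark 1* The encoding is stable. Let $u\ge0$ be arbitrary, let $\mu=\max_e|\Delta_e(u)|$, and read $\zeta\ge0$ from its slots. By (10), $|Q_{2i}-iT|\le2i\mu$, so each addition holds up to $O(N\mu)$. If the entries of $A$ are at most 2 in absolute value, then a row with $l$ nonzeros is a signed sum of $O(l)$ additions. In that case $\|A\zeta\|_1=O(N^2\mu)$.

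**Corollary 1** *Any positive integers $a_1,\dots,a_k$ with $N$ binary digits in total occur, together with the number 1, as inventory coefficients of one facet-defining inequality (4) for $\mathcal S^n$, where $n=O(N)$.*

*Proof* Apply Theorem 1 to the ray $\{\zeta\ge0:\zeta_i=a_i\zeta_{k+1},\ i\in[1,k]\}$. □

## 3 Separation and Linear Programming

A separation algorithm must in particular decide membership. We show that a small move away from $p^0$ encodes an arbitrary linear system.

**Theorem 2** *Let $(A\ b)$ be an integer matrix of size $N$. One can construct a horizon $n=O(N)$ with unit demands and a point $p\in\mathcal P$ such that*

$$p\in\mathcal S^n\iff\{z\ge0:Az=b\}\ne\emptyset .$$

*The coordinates of $p$ have numerators and a common denominator bounded by a polynomial in $N$. The construction takes $O(N)$ operations on numbers of $O(\log N)$ bits, and it can also be carried out in logarithmic space.*

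*Proof* Every subdeterminant of $(A\ b)$ is at most $2^N$ in absolute value. So a feasible system has a solution with entries at most $2^N$. Rewrite $Az-bz_0=0$ by additions as above, omitting the top variable. For such a solution and $z_0=1$, all variables are at most $2^{2N}$. Append $2N$ successive doublings of $z_0$, and require the last one to equal 1.

This gives a system $A'z'=b'$, $z'\ge0$, of size $O(N)$, where $b'$ is a unit vector and the entries of $A'$ are at most 2 in absolute value. It is feasible exactly when the original system is, and it then has a solution with all entries at most 1.

Apply the construction of Theorem 1 to the cone

$$\{(\lambda',\lambda'',\nu)\ge0:\ A'^{\top}\lambda-\nu=0\},\qquad\lambda=\lambda'-\lambda''.$$

The form $b'^\top\lambda$ equals $u_i-u_k$ for two indices $i\ne k$. Set

$$p=p^0+\tau(\xi^i-\xi^k),\qquad\tau=1/(c_1N^3),$$

where $c_1$ is a sufficiently large integer constant. Every marked variable is at least $\varepsilon=1/(2n)$ at $p^0$. Together with (6), this gives $p\in\mathcal P$.

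If the system is infeasible, Farkas' lemma gives $u\in C$ with $u_i<u_k$. Then $F^u(p)=\tau(u_i-u_k)<0$, so $p\notin\mathcal S^n$.

Suppose instead that it has a solution $z'$ with entries between 0 and 1. Take any $\kappa\ge0$, with marked coefficients $u$. Let $\mu=\max_e|\Delta_e(u)|$, and read $\lambda$ and $\nu\ge0$ from $u$. By Remark 1,

$$u_i-u_k=z'^\top\nu+z'^\top(A'^\top\lambda-\nu)\ge-O(N^2)\,\mu.$$

Let $\bar\alpha$ be the sum of $\alpha_j$ over the fillers. By (7) and (9), $F_\kappa(p^0)\ge\bar\alpha/10+\mu/(4n)$. Hence (8) gives

$$F_\kappa(p)\ge\Big(\frac1{10}-\tau\Big)\bar\alpha+\Big(\frac1{4n}-O(N^2)\,\tau\Big)\mu\ge0,$$

and $p\in\mathcal S^n$ by Proposition 1.

The coordinates of $p$ are multiples of $1/(40c_1nN^3)$ and have magnitude $O(n)$. Each row of $w$ is constant on each of a bounded number of intervals. So $\theta,y,\bar s,\bar r$ are obtained by prefix sums in $O(N)$ operations. Each coordinate can also be computed separately with counters of $O(\log N)$ bits. □

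**Corollary 2** *Membership in $\mathcal S^n$ is P-complete under logarithmic-space reductions, even if the point is written in unary. If, for some $a\ge1$, membership of points with $O(\log n)$-bit coordinates can be decided in time $n^a\log^{O(1)}n$, then feasibility of linear programs of size $N$ can be decided in time $N^a\log^{O(1)}N$.*

*Proof* Membership is in P by the compact formulations of [15]. Linear programming feasibility is P-hard [4]. Both claims now follow from Theorem 2. □

## 4 Separation by Totally Unimodular Programs

Theorem 2 applies to every algorithm, but it is a reduction. We now prove an unconditional lower bound for a restricted class of algorithms.

A *TU scheme* is a finite sequence of functions $\Phi_1,\Phi_2,\dots$ on $\mathcal A$, called *steps*. Each step is either an arbitrary affine function or has the form

$$\Phi_\ell(p)=\min\Big\{\sum_{e\in E}z_e\,\Phi_{\ell(e)}(p):\ Hz=b,\ z\ge0\Big\},\qquad \ell(e)<\ell.\tag{12}$$

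Here $H$ is totally unimodular, $b$ is any real vector, and the feasible set is nonempty and bounded. These data may depend on the step and on $n$, but not on $p$. The *size* of the scheme is the total number of variables in its programs (12). The scheme *decides* $\mathcal S$ if, for every $p\in\mathcal P$, its last step is nonnegative exactly when $p\in\mathcal S$.

Minima and nonnegative linear combinations are steps. So are shortest paths in acyclic networks, assignments, minimum cost flows with fixed finite capacities, and minimum cuts with nonnegative capacities given by earlier steps. Negative cycles are detected by a circulation with unit capacities. Steps may be nested to any depth, and their values may be reused.

**Theorem 3** *Every TU scheme that decides $\mathcal S^n$ has size $2^{\Omega(n^{1/10})}$.*

**Corollary 3** *If $\mathcal S^n=\{p\in\mathcal P:Hw\le Bp+b\text{ for some }w\}$, where $H$ is totally unimodular and $B,b$ are arbitrary, then $H$ has $2^{\Omega(n^{1/10})}$ rows.*

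*Proof* By Farkas' lemma, the single program $\min\{z^\top(Bp+b):z^\top H=0,\ 0\le z\le1\}$ decides $\mathcal S^n$. □

The proof of Theorem 3 rests on two propositions. The first bounds the number of independently behaving solutions of one totally unimodular program. The second produces many more facets with such behavior.

Call a subspace $\Lambda\subseteq\mathbb R^E$ *regular* if, up to a scaling of coordinates, it is the kernel of a totally unimodular matrix. Let $\Lambda[U]$ denote its vectors with support in $U$. Regularity is inherited by $\Lambda[U]$ and by coordinate projections. A *circuit* is a nonzero vector of $\Lambda$ with minimal support.

Consider vectors $z^i$, $i\in I$, in one translate of $\Lambda$. Let $U_i$ be their supports, and put $U_J=\bigcup_{i\in J}U_i$. We call the family *$k$-free* if there are a linear map $\pi$ on $\mathbb R^E$ and a vector $o$ with the following property. With $f_i=\pi z^i-o$, every $J\subseteq I$ with $|J|\le k$ satisfies

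$$(f_i)_{i\in J}\text{ is linearly independent, and }\ \pi(\Lambda[U_J])\subseteq\langle J\rangle:=\operatorname{span}\{f_i:i\in J\}.\tag{13}$$

**Proposition 3** *If $\Lambda$ is regular and $|E|\le2^m$, where $m\ge0$ is an integer, then an $(m+4)$-free family has at most $2^{(m+2)^2}$ members.*

We use Seymour's theorem [19] in the following form, which incorporates the unique representability of regular matroids (see [14, Chapters 6 and 13] and [18, Section 19.4]). Up to a scaling of coordinates, a regular subspace is the circulation space of a digraph, is the space of potential differences of a digraph, has ten coordinates, or is a *sum*.

In the last case there are a partition $E=E_1\cup E_2$, a set $T$ of new coordinates with $|T|\le3$ and $|T|<|E_1|\le|E_2|$, and regular subspaces $\Lambda_a\subseteq\mathbb R^{E_a\cup T}$, $a=1,2$, such that

$$\Lambda=\{(z_1|_{E_1},z_2|_{E_2}):\ z_1\in\Lambda_1,\ z_2\in\Lambda_2,\ z_1|_T=z_2|_T\}.$$

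Moreover, every circuit of $\Lambda$ arises from a pair whose common restriction to $T$ has at most one nonzero entry.

We also use an elementary *concurrency property*. If some lines meet pairwise, and every set of at most three of their directions is linearly independent, then all the lines pass through one point. Indeed, a line that meets two others at distinct points lies in their plane. The common point is unique if there are at least two lines.

*Proof* **[Proof of Proposition 3.]** Call a family *homogeneous* if all $z^i$ lie in $\Lambda$ and $o=0$. A $k$-free family yields a homogeneous $(k-1)$-free family with one member fewer. To see this, fix a member $z^0$, project $\Lambda$ and the vectors $z^i-z^0$ onto $E\setminus U_0$, and take $\pi$ modulo $f_0$. The induced map is well defined because $\pi(\Lambda[U_0])\subseteq\mathbb Rf_0$. Condition (13) for $J$ follows from the original condition for $J\cup\{0\}$.

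It therefore suffices to show that a homogeneous $(m+3)$-free family has fewer than $2^{(m+2)^2}$ members. We use induction on $m$, the case $m=0$ being clear. Circuits span $\Lambda[U_i]$, so we may always replace $z^i$ by a circuit in $\Lambda[U_i]$ with nonzero image. We first show that each of the three basic cases allows fewer than $2^{(m+1)(m+2)}$ members. The digraphs have at most $\nu=2^{m+1}$ nodes.

*Case 1. (Ten coordinates.)* Here $m\ge4$. The members have distinct supports, so there are at most $2^{10}$ of them.

*Case 2. (Circulations.)* Each $U_i$ is a cycle. For nodes $a,b$ on it, the images under $\pi$ of the signed unit flows from $a$ to $b$ within $U_i$ form a line with direction $f_i$. For fixed $a,b$, any two of these lines meet, by (13). If there are at least two, let $o(a,b)$ be their common point.

If a node $a$ and an arc $e=(b,b')$ lie together on two of the cycles, then uniqueness gives $\pi(\mathbf 1_e)=o(a,b')-o(a,b)$. Fix a node $a$ on $U_i$. If this identity held for every arc of $U_i$, summing around the cycle would give $f_i=0$. So each cycle contains a node–arc pair that no other cycle contains, and $|I|\le2^{2m+1}$.

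*Case 3. (Potential differences.)* For a node set $Y$, let $\partial Y$ be the vector of differences of its indicator function. The set function $\psi(Y)=\pi(\partial Y)$ is additive. After scaling, $z^i=\partial S_i$ for node sets $S_i$. By (13), $\psi(Y)\in\langle J\rangle$ whenever $Y$ is a Boolean combination of the sets $S_j$, $j\in J$, and $|J|\le m+3$.

We maintain a set $J$, such a Boolean combination $Y$ with $|Y|\le\nu2^{-|J|}$, and a set $W\subseteq I$ such that

$$\psi(Y\cap S_i)\notin\langle J\rangle\quad\text{for all }i\in W.$$

Initially $J=\emptyset$, $Y$ is the set of all nodes, and $W=I$. Suppose that $W\ne\emptyset$. For $i\in W$, both $Y\cap S_i$ and $Y\setminus S_i$ have images outside $\langle J\rangle$. In particular $|Y|\ge2$, so $|J|\le m$. Let $Y_i$ be the smaller of these two sets.

For distinct $i,j\in W$, draw an arc $i\to j$ if $\psi(Y_i\cap Y_j)\notin\langle J\cup\{j\}\rangle$. If $i$ and $j$ are nonadjacent, then

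$$\psi(Y_i\cap Y_j)\in\langle J\cup\{i\}\rangle\cap\langle J\cup\{j\}\rangle=\langle J\rangle.$$

Choose a linear functional $\lambda$ that vanishes on $\langle J\rangle$ and on none of the vectors $\psi(Y_i)$. The matrix with entries

$$\lambda\psi(Y_i\cap Y_j)=\sum_v\lambda\psi(\{v\})\,\mathbf 1_{Y_i}(v)\,\mathbf 1_{Y_j}(v)$$

has rank at most $\nu$. Its restriction to a stable set is diagonal and nonsingular. So stable sets have at most $\nu$ elements.

Let $j$ have maximum in-degree, and let $W'$ be its set of in-neighbors. The average degree of the underlying graph is at most $2|W'|$. Turán's bound gives $|W|\le\nu(2|W'|+1)$, and hence $|W|+1\le2\nu(|W'|+1)$.

Replace $(J,Y,W)$ by $(J\cup\{j\},Y_j,W')$. The invariant is preserved, because $Y_i\cap Y_j$ is either $Y_j\cap S_i$ or $Y_j\setminus S_i$, and $\psi(Y_j)\in\langle J\cup\{j\}\rangle$. After at most $m+1$ rounds, $W$ is empty. Therefore $|I|+1\le(2\nu)^{m+1}=2^{(m+1)(m+2)}$.

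*Case 4. (Sums.)* Here $|E_1|\le2^{m-1}$. By induction, an $(m+3)$-free family for $\Lambda[E_1]$, homogeneous or not, has at most $B=2^{(m+1)^2}$ members. Discard the at most $B$ members supported in $E_1$.

Represent each other member by a pair $(z_1^i,z_2^i)$ with at most one nonzero entry on $T$. If there is no such entry, then $z_1^i=0$ by minimality. Otherwise scale the pair so that this entry, in position $\theta\in T$, equals 1, and say that $i$ has *type* $\theta$.

Let $\hat z^i$ agree with $z^i$ on $E_1$ and vanish elsewhere. If $i,j$ have the same type, then $\hat z^i-\hat z^j\in\Lambda[U_i\cup U_j]$. By (13) and concurrency, there is a point $o_\theta$ such that $\pi\hat z^i=o_\theta+\mu_if_i$, with scalars $\mu_i$, for all $i$ of type $\theta$. Among these, the vectors $\hat z^i$ with $\mu_i\ne0$ form an $(m+3)$-free family for $\Lambda[E_1]$. Discard them for each $\theta$. This removes at most $3B$ further members.

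Define $\pi_2$ on $\mathbb R^{E_2\cup T}$ to agree with $\pi$ on $\mathbb R^{E_2}$ and to send $\mathbf 1_\theta$ to $o_\theta$, or to zero if the type does not occur. Then $\pi_2z_2^i=f_i$ for all remaining members.

We claim that these $z_2^i$ are $(m+3)$-free for $\Lambda_2$. Let $z_2\in\Lambda_2$ be supported in the union of the supports of $z_2^i$, $i\in J$. For each $\theta\in T$ with $z_2(\theta)\ne0$, choose $i(\theta)\in J$ of type $\theta$. Pairing $z_2$ with $\sum_\theta z_2(\theta)z_1^{i(\theta)}$ gives a vector $z\in\Lambda[U_J]$ with $\pi z=\pi_2z_2$. This proves the claim.

Thus we can reduce the number of coordinates at the cost of at most $4B$ members. After at most $2^m$ reductions we reach a basic case. Hence

$$|I|<2^{m+2}\,2^{(m+1)^2}+2^{(m+1)(m+2)}\le2^{(m+2)^2}.\qquad\square$$

**Proposition 4** *For every sufficiently large $n$ there are an integer $k=\Omega(n^{1/10})$, facet-defining functions $F_i\in\mathcal V$ for $\mathcal S^n$, $i\in[1,2^{k^2}]$, and a linear map $\Pi$ on the affine functions, with the following properties. Each of these facets meets the relative interior of $\mathcal P$. With $f_i=\Pi F_i$, every index set $J$ with $|J|\le k$ satisfies:*

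(i) *$(f_i)_{i\in J}$ is linearly independent;*

(ii) *if $a,a'\in\mathcal V$ and $a+a'\in\operatorname{cone}\{F_i:i\in J\}$, then $\Pi a\in\langle J\rangle$.*

*Proof* Choose $2^{k^2}$ words of length $k^3+1$ over an alphabet of $k^2$ letters, independently and uniformly. A given position has pairwise distinct letters on a given set of $k$ words with probability at least $1/2$. By a union bound, the probability that some set of $k$ words has no such position is at most $2^{k^3}2^{-k^3-1}<1$. Fix a choice in which every set of $k$ words has one.

We use the cone over the local marginal polytope. It has a nonnegative *single* variable $\zeta(h,\lambda)$ for each position $h$ and letter $\lambda$. It also has nonnegative *pair* variables $\zeta(h,\lambda,h',\lambda')$ for $h<h'$. The equations are

$$\sum_{\lambda'}\zeta(h,\lambda,h',\lambda')=\zeta(h,\lambda),\qquad\sum_\lambda\zeta(h,\lambda,h',\lambda')=\zeta(h',\lambda').$$

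This system has size $O(k^{10})$. Word $i$ defines a 0–1 solution $\chi^i$. It spans an extreme ray, because the equations force all entries on its support to be equal. Let $f_i$ be its vector of single variables.

Let $|J|\le k$, and let $h$ be a position at which the words in $J$ have distinct letters. The coordinates at $h$ prove (i). Now let $\zeta$ be a solution supported in the union of the supports of $\chi^i$, $i\in J$. Let $\mu_i$ be its single variable at position $h$ for the letter of word $i$. For any other position $h'$, only one pair variable that extends this letter can be nonzero, and it must equal $\mu_i$. Hence the single variables of $\zeta$ form the vector $\sum_{i\in J}\mu_if_i$.

Take $k$ as large as Theorem 1 permits, and identify this cone with $\mathcal V(p^0)$. Let $F_i$ correspond to $\chi^i$. Let $\Pi a$ list the slopes of $a$ along the directions $\xi$ that belong to the slots of the single variables. In (ii), both $a$ and $a'$ vanish at $p^0$. So they correspond to nonnegative solutions supported in the above union, and (ii) follows. □

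*Proof* **[Proof of Theorem 3.]** Take $k\ge5$, $F_i$ and $\Pi$ from Proposition 4. Suppose that a scheme of size at most $2^{k-4}$ decides $\mathcal S^n$.

Associate a set $X_\ell$ of affine functions with each step. For an affine step, $X_\ell=\{\Phi_\ell\}$. For a step (12), $X_\ell$ consists of all sums $\sum_ez_ea_e$ with $z$ feasible and $a_e\in X_{\ell(e)}$. Since $z\ge0$, induction shows that $X_\ell$ is convex and that $\Phi_\ell=\min_{a\in X_\ell}a$. A finite subset of $X_\ell$ suffices in this minimum.

Say that step $\ell$ *carries $i$ at* $a\in X_\ell$ if there is an affine function $b$ such that $X_\ell+b\subseteq\mathcal V$ and $a+b$ is a positive multiple of $F_i$. We record three facts.

(A) *The last step carries each $i$ at a positive multiple of $F_i$.* Its set $X$ lies in $\mathcal V$. Take a relative interior point of facet $i$ that is also in the relative interior of $\mathcal P$, and approach it by a sequence in $\mathcal P\setminus\mathcal S^n$. By finiteness, one $a\in X$ is negative along a subsequence. This $a$ is valid, is not identically zero, and vanishes at the limit. So it is a positive multiple of $F_i$, and we may take $b=0$.

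(B) *If step $\ell$ carries $i$ at $\sum_ez_ea_e$ and $z_e>0$, then step $\ell(e)$ carries $i$ at $a_e$.* Replace $b$ by $(b+\sum_{e'\ne e}z_{e'}a_{e'})/z_e$.

(C) *Let $|J|\le k$, and let $\bar a$ be an average of functions at which step $\ell$ carries indices in $J$. If $\bar a\pm w\in X_\ell$, then $\Pi w\in\langle J\rangle$.* Let $\bar b$ be the corresponding average of the functions $b$. Both $\bar a\pm w+\bar b$ lie in $\mathcal V$, and their sum lies in $\operatorname{cone}\{F_i:i\in J\}$. Apply Proposition 4(ii) to both and subtract.

Apply (C) to two functions, with $w$ equal to half their difference. It follows that the points $\Pi a$ at which step $\ell$ carries a fixed $i$ lie on one line with direction $f_i$, and that the lines of different indices meet. Let $o_\ell$ be a common point of these lines. For an affine step take $o_\ell=\Pi\Phi_\ell$. For any other step that carries no index, take $o_\ell=0$.

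Call $i$ *active* at step $\ell$ if the step carries $i$ at some $a$ with $\Pi a\ne o_\ell$. No index is active at an affine step. By (A), the common point for the last step is the origin, and every index is active there. Charge each index to the first step at which it is active.

Fix a step (12). For each $i$ charged to it, choose a function $a^i=\sum_ez_e^ia_e^i$ that shows it to be active. By (B) and the charging rule, $\Pi a_e^i=o_{\ell(e)}$ whenever $z_e^i>0$. Define $\pi z=\sum_ez_eo_{\ell(e)}$. Then

$$\pi z^i=\Pi a^i=o_\ell+\mu_if_i\quad\text{with }\mu_i\ne0.$$

We claim that the $z^i$ are $k$-free for $\Lambda=\ker H$. Let $J$ be a nonempty set of at most $k$ charged indices, and let $\bar z$ and $\bar a$ be the averages of $z^i$ and $a^i$ over $J$. For $e\in U_J$ put

$$\bar a_e=\sum_{i\in J}z_e^ia_e^i\Big/\sum_{i\in J}z_e^i\ \in X_{\ell(e)}.$$

Then $\Pi\bar a_e=o_{\ell(e)}$ and $\bar a=\sum_{e\in U_J}\bar z_e\bar a_e$. For every sufficiently small $v\in\Lambda[U_J]$, both $\bar z\pm v$ are feasible, so $\bar a\pm\sum_{e\in U_J}v_e\bar a_e\in X_\ell$. By (C), $\pi v\in\langle J\rangle$. This proves the claim.

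By Proposition 3, at most $2^{(k-2)^2}$ indices are charged to each step. In total there are at most $2^{k-4}2^{(k-2)^2}<2^{k^2}$ indices, a contradiction. □

## 5 Inequalities with Bounded Coefficients

Let $\mathcal R_K$ be the set of points of $\mathcal P$ that satisfy all inequalities of level $K$, and let $Z_K$ be the minimum cost over $\mathcal R_K$. If $\kappa$ is integral and $\alpha\le K$, then truncating $\beta$ and $\gamma$ at $K$ leaves the coefficients of $x$ unchanged and strengthens (4). Hence $\mathcal R_K$ satisfies all such inequalities as well.

The path construction of [12, Theorem 3] extends directly to each fixed level.

**Proposition 5** *For fixed $K$, the inequalities of level $K$ can be separated by a shortest path computation in an acyclic network with $O(n^{2K+1})$ arcs.*

*Proof* Place $\gamma_t$ backlog tokens and $\beta_t$ inventory tokens at each position $t\in[1,n-1]$. Add $K$ backlog tokens at $0$ and $K$ inventory tokens at $n$. A node in layer $j$ records the positions $k_1\ge\dots\ge k_K$ of the last $K$ backlog tokens before $j$, and the positions $k_1'\le\dots\le k_K'$ of the first $K$ inventory tokens from $j$ onward. Its length is

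$$\min_{\alpha_j\in[0,K]}\ \sum_{i=1}^{\alpha_j}\big(d_{k_i+1,k_i'}\,x_j-y_j\big).$$

For $j<n$, the number of entries $k_i'$ equal to $j$ is $\beta_j$. An arc to layer $j+1$ deletes these entries and appends $\beta_j$ positions greater than $j$, keeping the list sorted. It also puts $\gamma_j\in[0,K]$ copies of $j$ at the front of the backlog list and truncates that list. Its length is $\beta_js_j+\gamma_jr_j$.

Paths through all layers correspond to the choices of $(\beta,\gamma)$, and their lengths are the minima of $F_\kappa(p)$ over $\alpha$. A layer has $O(n^{2K-b})$ nodes with $\beta_j=b$, and each of them has $O(n^b)$ outgoing arcs. □

**Theorem 4** (i) *For every horizon, all positive demands and all nonnegative costs, $Z_K\ge Z/18$ for $K\ge1$, and $Z_K\ge(1-4/\ln K)Z$ for $K\ge2$.*

(ii) *For every $K\ge1$ there is an instance with nonnegative costs and $n=12\lceil\log_2K\rceil+25$ periods for which $Z>0$ and $Z_K\le(1-1/(840n))Z$.*

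Thus the smallest level that guarantees a relative gap of at most $\epsilon$, for all horizons and nonnegative costs, is $2^{\Theta(1/\epsilon)}$ as $\epsilon\to0$.

Let $q_{jt}$ be the unit cost of serving period $t$ from period $j$. That is, $q_{jt}=c_j+h_j+\dots+h_{t-1}$ for $j\le t$, and $q_{jt}=c_j+g_t+\dots+g_{j-1}$ for $t<j$. We need two propositions. The second uses the choice of multipliers in the proof of [12, Theorem 2].

**Proposition 6** *For nonnegative costs there is a vector $v\ge0$ with $\sum_td_tv_t\ge Z$ such that, for all $t<n$ and all $j$,*

$$-g_t\le v_{t+1}-v_t\le h_t,\qquad\sum_{t=1}^nd_t(v_t-q_{jt})^+\le f_j.\tag{14}$$

*Proof* By [12, Corollary 1], there are $v$ and $z\ge0$ with $\sum_td_tv_t-\sum_jz_j=Z$ that satisfy (14) with $f_j+z_j$ in place of $f_j$. Process the periods $j$ in turn. If the sum for $j$ exceeds $f_j$, replace each $v_t$ by $\min\{v_t,q_{jt}+\tau\}$, where $\tau\ge0$ makes this sum equal to $f_j$. This lowers $\sum_td_tv_t$ by at most $z_j$ and increases none of the other sums. The difference bounds are preserved, because $t\mapsto q_{jt}$ satisfies them too. Finally, replace $v$ by $v^+$. □

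**Proposition 7** *Let $p\in\mathcal R_K$ and $\tau>0$. If all entries of $c,h,g$ are nonnegative integer multiples of $\tau$, and $0\le v_t\le K\tau$ for all $t$, then*

$$cy+hs+gr\ge\sum_td_t\Big(v_t-\sum_jx_j(v_t-q_{jt})^+\Big).\tag{15}$$

*Proof* Scale so that $\tau=1$. The $t$th term on the right is concave in $v_t$. It is maximized at the least $v_t\le K$ with $\sum_{j:q_{jt}\le v_t}x_j\ge1$, or at $K$ if there is no such value. It suffices to treat this choice of $v$. It is integral, and it inherits the bounds $-g_t\le v_{t+1}-v_t\le h_t$ from the functions $t\mapsto q_{jt}$.

Set $\alpha_j=(v_j-c_j)^+$, $\beta_t=h_t+v_t-v_{t+1}$ and $\gamma_t=g_t+v_{t+1}-v_t$. These are nonnegative integers and $\alpha\le K$, so $F_\kappa(p)\ge0$. Since $\rho_{jt}=q_{jt}-c_j+v_j-v_t\ge0$, we have $(\alpha_j-\rho_{jt})^+=(v_t-q_{jt})^+$. Multiplying (1) by $v_t$ and summing gives

$$\sum_td_tv_t=vy+\sum_{t<n}(v_{t+1}-v_t)(s_t-r_t).\tag{16}$$

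Hence $cy+hs+gr-\sum_td_tv_t\ge\beta s+\gamma r-\alpha y$, and (15) follows from $F_\kappa(p)\ge0$. □

*Proof* **[Proof of Theorem 4(i).]** Take $v$ from Proposition 6 and a number $M>1$. We use the standard device of geometric classes with a random offset. Let $\theta$ be uniform between 0 and 1, and put $\tau_k=M^{k+\theta}$ for $k\in\mathbb Z$. A period with $v_t>0$ has *class* $k$ if $\tau_k\le v_t<\tau_{k+1}$. We divide the variable costs among the nonempty classes. All intervals in this proof are real intervals.

Let $c_j^k$ be the length of $[0,c_j]\cap[\tau_k,\tau_{k+1})$. For $t$ of class $k$, we have $c_j^k\ge\min\{c_j,v_t\}-\tau_k$.

Put $H_t=h_1+\dots+h_{t-1}$ and $I_t=[H_t-v_t,H_t]$. Assign each point covered by an interval $I_t$ of positive length to the lowest class of such an interval that covers it. Let $h_t^k$ be the length of the part of $[H_t,H_{t+1}]$ assigned to class $k$.

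By (14), both endpoints of $I_t$ are nondecreasing in $t$. Let $t$ have class $k$. An interval of lower class is shorter than $\tau_k$, and it either starts no later than $I_t$ or ends no earlier. So it meets $I_t$ only within distance $\tau_k$ of an endpoint. Therefore, for $j\le t$,

$$h_j^k+\dots+h_{t-1}^k\ge\min\{H_t-H_j,\ v_t-\tau_k\}-\tau_k.$$

Define $g^k$ in the same way, with time reversed. Then $\sum_k(c^k,h^k,g^k)\le(c,h,g)$. All parts are nonnegative, so the associated service costs satisfy

$$q^k_{jt}\ge\min\{q_{jt},v_t\}-2\tau_k\qquad\text{for all $j$ and all $t$ of class $k$}.$$

Next we round these costs to multiples of $\tau_k$. Round $c^k$ down. For each of $h^k$ and $g^k$, add one offset, uniform in $[0,\tau_k)$, to all partial sums, round them down, and take successive differences. This preserves each entry in expectation and changes each sum of consecutive entries by less than $\tau_k$. For $t$ of class $k$, the rounded service costs therefore satisfy $\tilde q^k_{jt}\ge\min\{q_{jt},v_t\}-4\tau_k$.

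Set $v_t^k=\min\{K\tau_k,(v_t-4\tau_k)^+\}$ if $t$ has class $k$, and $v_t^k=0$ otherwise. Then

$$\sum_k(v_t^k-\tilde q^k_{jt})^+\le(v_t-q_{jt})^+ .$$

For $p\in\mathcal R_K$, apply Proposition 7 to each class, add the results and take expectations. By (14),

$$fx+cy+hs+gr\ge\sum_td_t\,\mathbb E\sum_kv_t^k.$$

If $k$ is the class of $t$, then $\log_M(v_t/\tau_k)$ is uniform on $[0,1)$. Hence $\mathbb E\sum_kv_t^k=\lambda v_t$, where

$$\lambda=\frac1{\ln M}\int_1^M\frac{\min\{K,(a-4)^+\}}{a^2}\,da,$$

and $Z_K\ge\lambda Z$. For $K\ge2$, the choice $M=K$ gives $\lambda\ge1-4/\ln K$. For any $K\ge1$, the choice $M=16$ gives $\lambda\ge(\ln\frac54-\frac1{16})/\ln16>1/18$. □

*Proof* **[Proof of Theorem 4(ii).]** Take the pattern of Example 1 with $\ell=\lceil\log_2K\rceil+2$. Its horizon has $n=12\ell+1$ periods. Give each period of $B_b$ the demand $2^{-\lceil b/4\rceil}$. Every index lies in at most seven intervals $[e_1,e_3]$, so we may take $\varepsilon=1/14$.

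All demands in the blocks spanned by a triple of group $i$ are at least $2^{-i-1}$. Divide each term $\sigma_t\omega_t$ of (9) among the at most seven triples that use it in (7). Summing over the triples $e$ of each group $i$ gives

$$F_\kappa(p^0)-\frac1{10}\sum_{j\text{ filler}}d_j\alpha_j\ \ge\ \frac1{140}\sum_i2^{-i}\sum_{e}|\Delta_e(u)|\ \ge\ \frac1{140}\sum_{i<\ell}2^{-i}|2u_{4i}-u_{4i+4}|\ \ge\ \frac1{70}\Big|\frac{u_4}2-\frac{u_{4\ell}}{2^\ell}\Big|.$$

If $\kappa$ has level $K$, then $u_{4\ell}/2^\ell\le1/4$ and $u_4$ is an integer. So the last expression is at least $u_4/280$.

Let $p=p^0-\xi^4/280$. The two fillers involved have demand $1/2$, so (8) shows that $p$ satisfies every inequality of level $K$. The fourth marked variable is at least $1/28$ at $p^0$. Together with (6), this gives $p\in\mathcal P$. Thus $p\in\mathcal R_K$, while $F^{u^*}(p)=-1/140$.

It remains to turn this violation into a cost gap. Let $(\alpha,\beta,\gamma)$ define $F^{u^*}$, and put $v_t=\gamma_1+\dots+\gamma_{t-1}$, so that $v_t\ge\alpha_t$. Let $f$ be the vector of coefficients of $x$ in $F^{u^*}$, and set $c=v-\alpha$, $h=\beta+\gamma$ and $g=0$. These costs are nonnegative. By (16), the objective equals $F^{u^*}+\sum_td_tv_t$ on $\mathcal A$. Hence $Z=\sum_td_tv_t>0$ and $Z_K\le Z-1/140$. Finally, $v_t<6\cdot2^{\lceil b/4\rceil}$ for $t\in B_b$, so $Z\le6n$. □

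## 6 Concluding Remarks

Exact separation for ULSB contains general linear programming feasibility, already with unit demands, and it cannot be carried out by a TU scheme of polynomial size. Any fixed relative accuracy for nonnegative costs is nevertheless attained by inequalities of bounded level, which can be separated by shortest paths.

Theorem 3 concerns a restricted model. A TU scheme cannot subtract a computed optimal value, and it cannot choose its programs according to the point. Subtraction is known to add considerable power to circuits of this kind [11]. For algorithms outside the model, we prove only the reduction of Theorem 2. We have not optimized the exponent $1/10$ or the constants in Theorem 4, and we do not determine the exact worst-case ratio of the level-1 inequalities.
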